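# Local Swap Regret: From tight online bounds to equilibria of non-concave games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents have non-convex costs, a natural equilibrium requirement is that no agent gains from a small change to its recommended action, however that change depends on the recommendation. Known methods either restrict the changes to a structured family or take time exponential in the dimension. We give an online algorithm that controls all local changes, uses one stochastic gradient per round, and needs a number of rounds independent of the dimension. For changes of radius $\delta$, the complexity of learning or computing such an equilibrium is $2^{\Theta(1/\delta^2)}$ without constraints. With convex constraints, we determine it up to a logarithmic factor in the exponent.

## 1 Introduction

Many learning systems consist of agents whose costs depend on one another's parameters. When these parameters describe neural networks, the costs are non-convex and even a best response is out of reach. Daskalakis [2] asked which solution concepts are meaningful, universal and tractable in such *non-concave games*.

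Cai, Daskalakis, Luo, Wei and Zheng [3] proposed correlated equilibria against deviations that move an action by at most $\delta$. For the family of all such deviations, they ruled out fully polynomial algorithms at accuracy $\delta^{2+c}$, $c>0$, unless P = NP. In the *first-order regime*, where the accuracy has order $\delta^2$, they gave efficient algorithms for three structured subfamilies. Their work leaves open the family of all local deviations in the first-order regime, which is the local analogue of Aumann's correlated equilibrium. This paper treats that case.

**Problem setting.** Let $\mathcal K\subseteq\mathbb R^d$ be closed and convex, with $0\in\mathcal K$. Let $\mathcal F(\beta,G,B)$ be the class of differentiable, possibly non-convex functions $f$ on $\mathcal K$ such that $\nabla f$ is $\beta$-Lipschitz, $\|\nabla f\|\le G$, and $f(0)-\inf_{\mathcal K}f\le B$.

In round $t\le T$, an adversary picks $f^t\in\mathcal F(\beta,G,B)$ and the agent picks $x^t\in\mathcal K$. The adversary may use the whole past, but not the agent's random draw in round $t$. The agent then receives a vector $\tilde g^t$. Conditionally on everything so far, it has mean $\nabla f^t(x^t)$ and second moment at most $G^2$.

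Let $\Phi(\delta)$ be the set of all maps $\phi:\mathcal K\to\mathcal K$ with $\|\phi(x)-x\|\le\delta$ for every $x$. The *local swap regret* is
$$R_\delta=\sup_{\phi\in\Phi(\delta)}\frac1T\sum_{t=1}^T\big[f^t(x^t)-f^t(\phi(x^t))\big].$$

In an $n$-player game, player $i$ has such an action set and a cost $c_i$ with $c_i(\cdot,x_{-i})\in\mathcal F(\beta,G,B)$ for all $x_{-i}$. A distribution $\sigma$ over profiles is an *$(\varepsilon,\delta)$-local correlated equilibrium* if
$$\mathbb E_\sigma\big[c_i(x)-c_i(\phi(x_i),x_{-i})\big]\le\varepsilon\qquad\text{for all } i \text{ and all }\phi\in\Phi(\delta).$$
This is the $\varepsilon$-approximate $\Phi_{\rm All}(\delta)$-equilibrium of [3]. We take $\varepsilon=\alpha\beta\delta^2$ for an arbitrary constant $\alpha>1/2$, and write
$$\kappa=\frac{B}{\beta\delta^2}.$$

### 1.1 Our contribution

Our starting point is the online Frank-Wolfe scheme of Mitra, Thang, Nguyen, Trystram and Youssef [1]. It builds a chain of $L$ short steps, lets a separate online oracle steer each step, and plays a uniformly random point of the chain. The loss telescopes along the chain, so a typical step gains little, with or without convexity.

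The analysis in [1] compares each oracle with the best direction for the current iterate. An oracle's regret bound covers only a fixed comparator, whereas the iterate changes every round. We obtain a valid comparison of this kind by freezing each iterate for the lifetime of the oracle that steps away from it. The freezing follows the multi-scale schedule of [4, 5]. We prove the following.

- **Any convex set** (Theorem 1). Local swap regret $\alpha\beta\delta^2$ is reached in $(2+G/(\beta\delta))^{O(\kappa)}$ rounds, in every dimension. To our knowledge, this is the first algorithm for all local deviations whose cost is polynomial in $d$ at fixed accuracy.
- **No constraints** (Theorem 2). A different analysis allows a binary schedule and reduces the number of rounds to $(2+G/(\beta\delta))^4\,2^{O(\kappa)}$.
- **Lower bounds** (Theorems 3 and 4). In dimension $O(\kappa^2)$, every learner needs $2^{\Omega(\kappa)}$ rounds. Every randomized centralized algorithm needs $2^{\Omega(\kappa)}$ gradient queries in two-player games. Both bounds hold even for convex costs.

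For example, take two players, $G=4\sqrt{\beta B}$ and large $d$. The query complexity is then $2^{\Theta(\kappa)}$ on $\mathbb R^d$. Over compact convex sets, its worst case lies between $2^{\Omega(\kappa)}$ and $2^{O(\kappa\log\kappa)}$.

### 1.2 Related Work

**Local deviations.** Bowling and Zinkevich [8] introduced local swap regret on graphs of bounded degree. Hazan, Singh and Zhang [9] study a different local regret, based on sliding windows. For smooth games, efficient guarantees are known for interpolations, projected translations and convex hulls of finitely many maps [3], and for deviations generated by gradient fields, including proximal maps [6, 7]. For all Lipschitz deviations, the rate in [3] is $T^{-1/(d+2)}$.

**Chains and trees of oracles.** The chain in [1] builds on Meta Frank-Wolfe [10]. Telescoping along a random iterate also underlies the expected fixed points of [11] and the algorithm for finite families in [3]. Dagan, Daskalakis, Fishelson and Golowich [4] and Peng and Rubinstein [5] reduce swap regret to external regret. Their reductions need a learner that competes globally, which for non-convex losses takes a number of evaluations exponential in $d$. For the losses $\frac12\|x-z^t\|^2$ on a ball, our problem is Euclidean calibration, where Fishelson and Mohri [12] make the average conditional gradient $O(1/\log T)$. Our lower bound shows that general smooth convex losses force $\Omega(1/\sqrt{\log T})$.

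**Hardness of correlated equilibria.** Anagnostides et al. [13] prove exponential lower bounds for swap regret. For concave games, they also prove PPAD-hardness and a $2^{\Omega(d/\log d)}$ query bound for $d^{-c}$-correlated equilibria with support at most $d^C$, where $c$ depends on $C$. Theorem 4 is weaker in $d$. However, it applies to local deviations, allows any support size, and gives the right exponent in the accuracy. Our construction draws on the tree-shaped adversaries of [4, 5] and on the hidden random directions used in optimization lower bounds [15].

## 2 Block based Algorithms

We first fix notation, then give an algorithm for arbitrary convex sets, and finally sharpen it in the unconstrained case.

### 2.1 Preliminaries and Notations

We write $\Pi_P$ for the Euclidean projection onto a closed convex set $P$, and $\mathrm{clip}_R$ for the projection onto the centered ball of radius $R$. Our algorithms bound the *swap gap*
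$$\Gamma=\sup_{\phi:\mathcal K\to\mathcal K}\frac1T\sum_{t=1}^T\Big[\langle\nabla f^t(x^t),x^t-\phi(x^t)\rangle-\frac\beta2\|x^t-\phi(x^t)\|^2\Big],$$
which controls all radii at once.

**Lemma 1.** *For every $\delta>0$, $R_\delta\le\big(\sqrt\Gamma+\delta\sqrt{\beta/2}\big)^2$.*

*Proof.* Let $\phi\in\Phi(\delta)$ and $\lambda\in(0,1]$. Testing $\Gamma$ with $x\mapsto x+\lambda(\phi(x)-x)$ gives
$$\frac1T\sum_t\langle\nabla f^t(x^t),x^t-\phi(x^t)\rangle\le\frac\Gamma\lambda+\frac{\lambda\beta\delta^2}2.$$
Take $\lambda=\min\{1,\sqrt{2\Gamma/\beta}/\delta\}$, or let $\lambda\to0$ if $\Gamma=0$. The right side is then at most $\Gamma+\delta\sqrt{2\beta\Gamma}$. By smoothness, passing from inner products to loss differences adds at most $\beta\delta^2/2$. ∎

Fix integers $L,N\ge1$ and $M\ge2$, and let $T=M^LN$. For $0\le\ell\le L$, split $[T]=\{1,\dots,T\}$ into $M^\ell$ consecutive intervals of equal length, called the *blocks of level $\ell$*. A block $J$ of level $\ell<L$ has children $J_1,\dots,J_M$, in time order. We write
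$$F_J=\frac1{|J|}\sum_{t\in J}f^t,$$
and $\operatorname{avg}_\ell$ for the average over the blocks $J$ of level $\ell$.

### 2.2 An Algorithm for Convex Constraint Sets

Each block $J$ holds a point $x_J$, fixed before $J$ begins. The points of its children are short steps from $x_J$, chosen by follow-the-leader on quadratic upper models of the losses. In each round, the current blocks form a chain, and the agent plays a random member of it.

> **Algorithm 1**
>
> **Input:** $\mathcal K,\beta,G,L,M,N$. Set $x_{[T]}=0$.
>
> For $t=1,\dots,T$:
>
> 1. Go through the blocks of levels $1,\dots,L$ that start at $t$, in order of level. If the block is $J_1$, set $x_{J_1}=x_J$. If it is $J_k$ with $k\ge2$, set
> $$x_{J_k}=\Pi_{\mathcal K}\Big(x_J-\frac{\hat g_{J_1}+\dots+\hat g_{J_{k-1}}}{(k-1)\beta}\Big).$$
> 2. Draw $\ell_t$ uniformly from $\{0,\dots,L-1\}$. Play $x^t=x_J$, where $J$ is the block of level $\ell_t$ containing $t$. Receive $\tilde g^t$.
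> 3. For each block $I$ of level $\ell+1\ge1$ that ends at $t$, set
> $$\hat g_I=\mathrm{clip}_G\Big(\frac L{|I|}\sum_{s\in I:\ \ell_s=\ell}\tilde g^s\Big).$$

The vector $\hat g_I$ estimates the gradient of $F_I$ at the point of the *parent* of $I$. The algorithm stores $O(L)$ vectors and makes at most one projection per round. The next theorem is proved in Appendix A.

**Theorem 1.** *Algorithm 1 guarantees*
$$\Gamma\le\frac BL+\frac{4G^2(1+\ln M)}{\beta M}+Z,$$
*where $Z\ge0$ is a random variable with $\mathbb EZ\le\frac{4G^2}\beta\sqrt{L/N}$.*

### 2.3 Algorithm without Constraints

Theorem 1 needs a large $M$ so that every oracle has small regret, and this costs a logarithm in the exponent. When $\mathcal K=\mathbb R^d$, two children suffice. The regret of an oracle is then not small, but it can be charged to the gaps of the next level with a factor below one.

> **Algorithm 2**
>
> Run Algorithm 1 with $\mathcal K=\mathbb R^d$, $M=2$ and $N$ a power of two. In Step 1, use
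> $$x_{J_1}=x_J,\qquad x_{J_2}=x_J-\frac{\hat g_{J_1}}{6\beta}.$$

**Theorem 2.** *Algorithm 2 guarantees $\Gamma\le10B/L+Z$, where $Z\ge0$ and $\mathbb EZ\le\frac{4G^2}\beta\sqrt{L/N}$. With $N=2^L$, this gives*
$$\mathbb E\,\Gamma\le\frac{20B}{\log_2T}+O\Big(\frac{G^2\sqrt{\log T}}{\beta\,T^{1/4}}\Big).$$

The proof is in Appendix B.

## 3 Application to Games and Lower Bounds

### 3.1 Convergence to Equilibrium

**Corollary 1.** *Fix $\alpha>1/2$, and let $\kappa\ge1$ and $p\in(0,1)$. Suppose each of $n$ players independently runs Algorithm 1 on its own gradients. For suitable parameters, with probability at least $1-p$, the empirical distribution of play is an $(\alpha\beta\delta^2,\delta)$-local correlated equilibrium after*
$$T\le(n/p)^2\,\big(2+G/(\beta\delta)\big)^{O(\kappa)}$$
*rounds. Without constraints, Algorithm 2 achieves this with $T\le(n/p)^2\,(2+G/(\beta\delta))^4\,2^{O(\kappa)}$.*

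*Proof.* Player $i$ faces $f^t=c_i(\cdot,x^t_{-i})$, which is independent of its current draw given the past. Its best gain under the empirical distribution is its regret $R_\delta$. By Lemma 1, it suffices that every player has $\Gamma\le\varepsilon':=(\sqrt\alpha-\sqrt{1/2})^2\beta\delta^2$.

Put $A=2+G/(\beta\delta)$. Choose $L=O(\kappa)$, and $M=O(A^3)$ in Algorithm 1, so that the deterministic terms total at most $\varepsilon'/2$. Choose $N=O(LA^4n^2/p^2)$ so that $\mathbb EZ\le p\varepsilon'/(2n)$. Markov's inequality and a union bound over the players finish the proof. ∎

### 3.2 Limits of Learning

In the next two theorems, $L\ge1$ is an integer and $d\ge CL^2$ for an absolute constant $C$. The set $\mathcal K$ is any closed convex set containing the centered ball of radius $6\sqrt{B/\beta}$, for instance that ball or $\mathbb R^d$. For $0<\delta\le2\sqrt{B/\beta}$, put
$$\theta=\tau\delta\sqrt{\beta B/L}-\beta\delta^2/2,\qquad\tau=10^{-6}.$$
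We have not optimized the constants.

**Theorem 3.** *There is an oblivious random sequence of convex losses in $\mathcal F(\beta,4\sqrt{\beta B},B)$ with the following property. For every $T\le2^L$ and every randomized learner, even one that sees all of $f^t$ after round $t$, with probability at least $0.99$,*
$$R_\delta\ge\theta\qquad\text{and}\qquad\Gamma\ge\frac{\tau^2B}{2L}.$$

Fix $G\ge4\sqrt{\beta B}$, and let $T$ be a large power of four. By Theorems 2 and 3, the minimax expected swap gap on $\mathbb R^d$ is $\Theta(B/\log T)$ whenever $d\ge C\log_2^2T$.

### 3.3 Limits of Centralized Computation

A *query* to a two-player game is a profile. The answer consists of the values and the full gradients of both costs at that profile.

**Theorem 4.** *There is a distribution over two-player games on $\mathcal K\times\mathcal K$ with the following properties. The costs are continuously differentiable. As a function of the player's own action, each cost is convex and belongs to $\mathcal F(\beta,4\sqrt{\beta B},B)$. Suppose a randomized algorithm makes fewer than $2^L$ queries and outputs a distribution with finite support of any size. Then, with probability at least $0.99$, some player gains at least $\theta/5$ from a deviation in $\Phi(\delta)$.*

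Both theorems are proved in Appendix C. For large $\kappa$, the choice $L=\lfloor\tau^2\kappa/(5\alpha+1)^2\rfloor$ gives $\theta/5>\alpha\beta\delta^2$. This yields the $2^{\Omega(\kappa)}$ bounds of Section 1.1.

An $\varepsilon$-correlated equilibrium is also a local one for every $\delta$. Taking $\beta\delta^2=\varepsilon$ shows that ordinary $\varepsilon$-correlated equilibria of smooth concave games need $2^{\Omega(B/\varepsilon)}$ queries in dimension $O(B^2/\varepsilon^2)$.

## 4 Concluding remarks

In the first-order regime, equilibria against all local deviations can be learned by uncoupled gradient dynamics in a number of rounds independent of the dimension. No algorithm finds them with $\mathrm{poly}(d,1/\delta)$ gradient queries. Without constraints the exponent is $\Theta(\kappa)$, for convex and non-convex costs alike. With constraints, our upper and lower exponents differ by a factor $\log(2+G/(\beta\delta))$, which we have not closed.

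# Supplementary File

## A Proof of Theorem 1

For a block $J$ and a child $I$ of $J$, define
$$\Psi_J=\max_{y\in\mathcal K}\Big[\langle\nabla F_J(x_J),x_J-y\rangle-\frac\beta2\|x_J-y\|^2\Big],$$
$$\Delta_J=F_J(x_J)-\frac1M\sum_{k=1}^MF_{J_k}(x_{J_k}),\qquad e_I=\|\hat g_I-\nabla F_I(x_J)\|.$$
The gains $\Delta_J$ telescope. For every level $k$,
$$\sum_{\ell<k}\operatorname{avg}_\ell\Delta_J=F_{[T]}(0)-\operatorname{avg}_kF_J(x_J)\le B.\tag{1}$$

Write $\zeta=\sqrt{L/N}$. Lemmas 2 and 3 hold for both algorithms.

**Lemma 2.** *Let $J$ have level $\ell<L$, and let $I$ be a child of $J$. Put*
$$\bar g_J=\frac L{|J|}\sum_{t\in J:\ \ell_t=\ell}\nabla f^t(x_J),\qquad\mu_J=\frac L{|J|}\,\big|\{t\in J:\ell_t=\ell\}\big|.$$
*Then $\mathbb Ee_I\le G\zeta$, $\ \mathbb E\|\bar g_J-\nabla F_J(x_J)\|\le G\zeta$ and $\ \mathbb E|\mu_J-1|\le\zeta$.*

*Proof.* The point $x_J$ is fixed before $J$ starts. For $t\in J$, let $D_t=L\,\mathbf 1[\ell_t=\ell]\,\tilde g^t-\nabla f^t(x_J)$. Given the past and $f^t$, this vector has mean zero and second moment at most $LG^2$. Martingale differences are orthogonal and $|I|\ge N$, so
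$$\mathbb E\Big\|\frac1{|I|}\sum_{t\in I}D_t\Big\|^2\le\frac{LG^2}N.$$
Clipping cannot increase the distance to $\nabla F_I(x_J)$, whose norm is at most $G$. Jensen's inequality gives the first bound. The other two follow in the same way from the differences $(L\mathbf 1[\ell_t=\ell]-1)\nabla f^t(x_J)$ and $L\mathbf 1[\ell_t=\ell]-1$. ∎

**Lemma 3.** *We have $\Gamma\le\frac1L\sum_{\ell<L}\operatorname{avg}_\ell\Psi_J+Z_1$, where $Z_1\ge0$ and $\mathbb EZ_1\le\frac{3G^2}{2\beta}\zeta$.*

*Proof.* Group the rounds by the block whose point is played. Giving each group its own comparator can only increase $\Gamma$. The group of a level-$\ell$ block $J$ then contributes $\frac1{LM^\ell}$ times
$$\max_{y\in\mathcal K}\Big[\langle\bar g_J,x_J-y\rangle-\mu_J\frac\beta2\|x_J-y\|^2\Big].$$
If $\mu_J>0$, the maximum is attained at $\Pi_{\mathcal K}(x_J-\bar g_J/(\beta\mu_J))$. This point is within $G/\beta$ of $x_J$, because $\|\bar g_J\|\le\mu_JG$. If $\mu_J=0$, the maximum is attained at $x_J$. In both cases it is at most
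$$\Psi_J+\frac G\beta\|\bar g_J-\nabla F_J(x_J)\|+\frac{G^2}{2\beta}|\mu_J-1|.$$
Sum over the blocks and apply Lemma 2. ∎

**Lemma 4.** *In Algorithm 1, every block $J$ of level $\ell<L$ satisfies*
$$\Psi_J\le\Delta_J+\frac{4G^2(1+\ln M)}{\beta M}+\frac{2G}{\beta M}\sum_{k=1}^Me_{J_k}.$$

*Proof.* We use the standard follow-the-leader argument [14]. Write $x=x_J$ and $y_k=x_{J_k}$, and define $y_{M+1}$ by the formula of Step 1. Let
$$q_k(y)=\langle\hat g_{J_k},y-x\rangle+\frac\beta2\|y-x\|^2.$$
Then $y_{k+1}$ minimizes $q_1+\dots+q_k$ over $\mathcal K$. Induction on the number of terms gives $\sum_kq_k(y_{k+1})\le\sum_kq_k(y)$ for all $y\in\mathcal K$.

Let $y^*=\Pi_{\mathcal K}(x-\nabla F_J(x)/\beta)$, which attains $\Psi_J$. The points $y^*$ and $y_k$ lie in the ball of radius $G/\beta$ around $x$, where each $q_k$ is $2G$-Lipschitz. Projections are nonexpansive, so $\|y_{k+1}-y_k\|\le2G/(k\beta)$. Hence
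$$\sum_kq_k(y_k)\le\sum_kq_k(y^*)+\frac{4G^2(1+\ln M)}\beta.\tag{2}$$

On the same ball, replacing $\hat g_{J_k}$ by $\nabla F_{J_k}(x)$ changes $q_k$ by at most $Ge_{J_k}/\beta$. Using smoothness for the first inequality and the definition of $y^*$ for the second, we get
$$-M\Delta_J=\sum_k\big[F_{J_k}(y_k)-F_{J_k}(x)\big]\le\sum_kq_k(y_k)+\frac G\beta\sum_ke_{J_k},$$
$$\sum_kq_k(y^*)\le-M\Psi_J+\frac G\beta\sum_ke_{J_k}.$$
Combine these with (2) and divide by $M$. ∎

*Proof of Theorem 1.* Insert Lemma 4 into Lemma 3. By (1), the terms $\Delta_J$ contribute at most $B/L$. Let $Z$ collect $Z_1$ and the terms $e_{J_k}$. Lemma 2 gives $\mathbb EZ\le(\frac32+2)G^2\zeta/\beta$. ∎

## B Proof of Theorem 2

Put $a_J=\|\nabla F_J(x_J)\|^2$. Since $\mathcal K=\mathbb R^d$, we have $\Psi_J=a_J/(2\beta)$.

**Lemma 5.** *Let $J$ have halves $J_1,J_2$, with $x_{J_1}=x_J$ and $x_{J_2}=x_J-\hat g/(6\beta)$, where $\|\hat g\|\le G$. Let $e=\|\hat g-\nabla F_{J_1}(x_J)\|$. Then*
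$$a_J\le6\beta\Delta_J+0.7\cdot\frac{a_{J_1}+a_{J_2}}2+0.7\,Ge.$$

*Proof.* Let $g_k=\nabla F_{J_k}(x_J)$. We have $2\Delta_J=F_{J_2}(x_J)-F_{J_2}(x_{J_2})$, so smoothness gives
$$12\beta\Delta_J\ge\langle g_2,\hat g\rangle-\tfrac1{12}\|\hat g\|^2\ge\langle g_1,g_2\rangle-Ge-\tfrac1{12}\|\hat g\|^2.$$
Since $\nabla F_J(x_J)=(g_1+g_2)/2$ and $\|g_1\|^2=a_{J_1}$,
$$\langle g_1,g_2\rangle=2a_J-\tfrac12a_{J_1}-\tfrac12\|g_2\|^2.$$
Smoothness also gives $\|g_2\|\le\sqrt{a_{J_2}}+\|\hat g\|/6$, and therefore $\|g_2\|^2\le\frac76a_{J_2}+\frac7{36}\|\hat g\|^2$. Finally, $\|\hat g\|^2\le a_{J_1}+2Ge$. Substituting,
$$12\beta\Delta_J\ge2a_J-\tfrac{49}{72}a_{J_1}-\tfrac7{12}a_{J_2}-\tfrac{49}{36}Ge.$$
The claim follows because $\frac7{12}<\frac{49}{72}<0.7$. ∎

*Proof of Theorem 2.* Write $N=2^j$. For the analysis only, keep halving the blocks down to level $L'=L+j$. Define the points of the new blocks by the rule of Lemma 5 with exact gradients, so that $e=0$ there. Inequality (1) remains valid for all $k\le L'$. Put
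$$S_k=\sum_{\ell<k}\operatorname{avg}_\ell a_J,\qquad E=\sum_{\ell<L}\operatorname{avg}_\ell e_{J_1},\qquad U=20\beta B+\tfrac73GE.$$
For $L\le k\le L'$, summing Lemma 5 over the levels below $k$ gives $S_k\le6\beta B+0.7\,GE+0.7\,S_{k+1}$. Equivalently,
$$S_k-U\le0.7\,(S_{k+1}-U).\tag{3}$$
Since $S_{L'+1}\le S_{L'}+G^2$, the case $k=L'$ yields $S_{L'}-U\le\frac73G^2$. Apply (3) another $j$ times and use $0.7<2^{-1/2}$ to get
$$S_L\le U+\frac{7G^2}{3\sqrt N}.$$
Lemma 3 now gives $\Gamma\le S_L/(2\beta L)+Z_1\le10B/L+Z$, where
$$Z=Z_1+\frac{7GE}{6\beta L}+\frac{7G^2}{6\beta L\sqrt N}.$$
By Lemma 2, $\mathbb EE\le LG\zeta$. Hence $\mathbb EZ\le(\frac32+\frac76+\frac76)G^2\zeta/\beta\le4G^2\zeta/\beta$. ∎

## C Proofs of Theorems 3 and 4

It suffices to treat $\beta=2$ and $B=L/2$. The general case follows by replacing each loss $f$ with $\frac{\beta r^2}2f(\cdot/r)$, where $r=2\sqrt{B/(\beta L)}$, and likewise each cost. In these units, $\mathcal K$ contains the ball of radius $3\sqrt L$, the gradient bound is $4\sqrt L$, $\delta\le\sqrt L$, and $\theta=\tau\delta-\delta^2$. We take $T=2^L$. Shorter horizons in Theorem 3 use a prefix of the same sequence.

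### C.1 The losses

Use the dyadic blocks of $[T]$, of levels $0,\dots,L$. Let $m=\lfloor d/L\rfloor$, and split $x\in\mathbb R^d$ into parts $x_1,\dots,x_L\in\mathbb R^m$ and possibly some leftover coordinates.

Every block $J$ of level $\ell\ge1$ receives a vector $w_J\in\mathbb R^m$. Unless it is last in its level, it also receives a vector $\xi_J\in\mathbb R^m$. These *hidden vectors* are independent and uniform on the unit sphere, and there are fewer than $4T$ of them. The *date* of $w_J$ is $\min J$, and the date of $\xi_J$ is $\max J+1$.

For a uniform unit vector $v\in\mathbb R^m$ and a fixed $u$ with $\|u\|\le1$, we have $\Pr(|\langle v,u\rangle|\ge a)\le2e^{-ma^2/2}$ [16, Lemma 2.2]. Set $\gamma=10^{-7}$. For a large enough constant $C$, the condition $d\ge CL^2$ gives
$$\Pr\big(|\langle v,u\rangle|\ge\gamma^2/2\big)\le10^{-4}\,T^{-2}.\tag{4}$$
Let $\mathcal E$ be the event that any two hidden vectors have inner product at most $\gamma^2/2$ in absolute value. By (4), $\mathcal E$ fails with probability at most $8\cdot10^{-4}$.

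For a closed convex set $P\ni0$, let $H_{P,R}$ be the Moreau envelope of $R\,\mathrm{dist}(\cdot,P)$. At distance $a$ from $P$, it equals $a^2/2$ if $a\le R$, and $Ra-R^2/2$ otherwise. It is convex, and its gradient $\mathrm{clip}_R(u-\Pi_Pu)$ is 1-Lipschitz. Put $z_I=w_I+\xi_I$ and
$$P_J=\Big\{u\in\mathbb R^m:\ \langle z_I,u\rangle\le\tfrac1{20}\text{ for all blocks $I$ before $J$ in the same level}\Big\}.$$
With $J(\ell,t)$ the level-$\ell$ block containing $t$, define
$$f^t(x)=H_{\{0\},2\sqrt L}(x)+\sum_{\ell=1}^L\Big[-\langle w_{J(\ell,t)},x_\ell\rangle+\tfrac1{400}H_{P_{J(\ell,t)},2}(x_\ell)\Big].$$
While a block $I$ lasts, the loss pulls $x_\ell$ towards $w_I$. After $I$ ends, a point that followed this pull has a gradient in the new direction $\xi_I$.

The function $f^t$ is convex and 2-smooth, with $\|\nabla f^t\|\le4\sqrt L$ and $f^t(0)=0$. Also, $f^t(x)\ge H_{\{0\},2\sqrt L}(x)-\sqrt L\|x\|\ge-L/2$. So $f^t$ lies in the required class. It depends only on hidden vectors of date at most $t$.

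For a hidden vector $v$ of level $\ell$, let
$$\rho_v(x)=\frac{\langle v,x_\ell\rangle}{\sqrt{1+\|x_\ell\|^2}}.$$
The *clock* $s(x)$ is the least $s\in\{1,\dots,T+1\}$ such that $|\rho_v(x)|\le2\gamma$ for every $v$ of date at least $s$.

**Lemma 6.** *Assume $\mathcal E$. Let $x\in\mathcal K$, and let $\nu$ be a distribution on $[T]$ with $\nu(\{t\ge s(x)\})\ge1/4$. Put $g=\sum_t\nu(t)\nabla f^t(x)$. For every $\delta\le\sqrt L$, there is $y\in\mathcal K$ with $\|y-x\|=\delta$ and $\langle g,x-y\rangle\ge\tau\delta$. Consequently,*
$$\sum_t\nu(t)\big[f^t(x)-f^t(y)\big]\ge\theta.$$

*Proof.* The last claim follows from the first by 2-smoothness.

If $\|x\|>2\sqrt L$, then $\langle g,x/\|x\|\rangle\ge2\sqrt L-1.005\sqrt L\ge\tau$, and $y=x-\delta x/\|x\|$ works. If $\|x\|\le2\sqrt L$, it suffices to prove $\|g\|\ge\tau$, because $y=x-\delta g/\|g\|$ is then feasible. Suppose for contradiction that $\|x\|\le2\sqrt L$ and $\|g\|<\tau$. Write $s=s(x)$.

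*Step 1: blocks starting at or after $s$ are light.* For $J$ of level $\ell$, let $\eta_J=x_\ell-\Pi_{P_J}x_\ell$. With sums over the blocks of level $\ell$,
$$g_\ell=x_\ell-\sum_J\nu(J)w_J+\frac1{400}\sum_J\nu(J)\,\mathrm{clip}_2(\eta_J).\tag{5}$$
Thus $\|x_\ell-\sum_J\nu(J)w_J\|\le0.006$. In particular $\|\eta_J\|\le\|x_\ell\|\le2$, so the clipping in (5) is inactive. By $\mathcal E$,
$$|\langle w_J,x_\ell\rangle-\nu(J)|\le0.007.\tag{6}$$
By the definition of $s$, every level-$\ell$ vector $v$ of date at least $s$ satisfies
$$|\langle v,x_\ell\rangle|\le2\gamma\sqrt5\le5\gamma.\tag{7}$$
By (6) and (7), every block $J$ of level at least 1 with $\min J\ge s$ has $\nu(J)\le0.01$.

*Step 2: some level splits the mass.* Let $b_\ell$ be the $\nu$-mass of the rounds after $J(\ell,s)$. Then $b_0=0$. Step 1 applied to the block $\{s\}$ gives $b_L\ge0.24$. Each difference $b_\ell-b_{\ell-1}$ is zero or the mass of the right sibling of $J(\ell,s)$, so it is at most $0.01$.

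Fix the first $\ell$ with $b_\ell\ge0.1$, and write $I=J(\ell,s)$ and $u=x_\ell$. Then $b_\ell\le0.11$, so $\nu(I)\ge0.14$. The block $I$ is not last in its level, so $\xi_I$ exists and has date greater than $s$. By (6) and (7),
$$\langle z_I,u\rangle\ge0.13.\tag{8}$$

*Step 3: the gradient has a component along $\xi_I$.* Let $J$ have level $\ell$, and put $\bar u=\Pi_{P_J}u$. The optimality conditions for projection onto a polyhedron give
$$\eta_J=\sum_{I'\text{ before }J}\lambda_{I'}z_{I'},$$
with $\lambda_{I'}\ge0$, and with $\langle z_{I'},\bar u\rangle=1/20$ whenever $\lambda_{I'}>0$. Hence
$$\frac1{20}\sum_{I'}\lambda_{I'}=\langle u-\bar u,\bar u\rangle\le\frac{\|u\|^2}4\le1.$$

If $J$ is not after $I$, then $z_I$ does not occur in $\eta_J$, and $\mathcal E$ gives $\langle\xi_I,\eta_J\rangle\ge-40\gamma$.

If $J$ is after $I$, then $\langle z_I,\bar u\rangle\le0.05$, and (8) gives $\langle z_I,\eta_J\rangle\ge0.08$. Moreover $\langle\xi_I-w_I,z_I\rangle=0$, so $\mathcal E$ gives $|\langle\xi_I-w_I,\eta_J\rangle|\le80\gamma$. Since $2\xi_I=z_I+(\xi_I-w_I)$, we obtain $\langle\xi_I,\eta_J\rangle\ge0.04-40\gamma$.

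Take the inner product of (5) with $\xi_I$, and use (7) and $\mathcal E$:
$$\langle\xi_I,g_\ell\rangle\ge-5\gamma-\gamma+\frac{0.04\,b_\ell-40\gamma}{400}\ge10^{-5}-7\gamma>\tau.$$
This contradicts $\|g\|<\tau$. ∎

### C.2 Proof of Theorem 3

The play $x^t$ is independent of the hidden vectors of date at least $t$. By (4) and a union bound, $s(x^t)\le t$ for all $t$, except with probability $4\cdot10^{-4}$. Assume this event and $\mathcal E$.

For each point $x$ that is played, let $\nu$ be uniform on the rounds in which it is played. All these rounds are at least $s(x)$, so Lemma 6 provides a point $y$. Set $\phi(x)=y$, and let $\phi$ fix the unplayed points. Averaging over the rounds gives $R_\delta\ge\theta$. The same map with $\delta=\tau/2$ gives
$$\Gamma\ge\tau\delta-\delta^2=\frac{\tau^2}4=\frac{\tau^2B}{2L}.\qquad∎$$

### C.3 Proof of Theorem 4

*The game.* Each player will face losses dated no earlier than the opponent's clock. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\gamma,\gamma]$ and 0 outside $(-2\gamma,2\gamma)$. Put $Q_0=0$, $Q_T=1$, and
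$$Q_t(y)=\prod_{v\text{ of date}\ \ge t}\chi(\rho_v(y))\qquad(1\le t<T).$$
The sequence $Q_t(y)$ is nondecreasing in $t$, so $p_t(y)=Q_t(y)-Q_{t-1}(y)$ defines a distribution $p(y)$ on $[T]$. If $s(y)\le T$, then $Q_t(y)=0$ for $t<s(y)$, so $p(y)$ is supported on $\{t\ge s(y)\}$. Define
$$c_1(x,y)=\sum_tp_t(y)f^t(x),\qquad c_2(x,y)=\sum_tp_t(x)f^t(y).$$
These costs are continuously differentiable. In the player's own action, each is a mixture of the $f^t$, so it is convex and lies in the required class.

*Each query advances the clock by at most one.* For $1\le k<T$, define the *$k$-th truncated game* by deleting from every $Q_t$ the factors of date at least $k$. In this game $p_t=0$ for $t>k$, so it depends only on hidden vectors of date at most $k$. It agrees with the true game on a neighborhood of any profile $(x,y)$ such that
$$|\rho_v(x)|<\gamma\ \text{ and }\ |\rho_v(y)|<\gamma\qquad\text{for all $v$ of date at least $k$.}\tag{9}$$

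Consider a simulated run in which the $k$-th query is answered by the $k$-th truncated game. In that run, the $k$-th query is independent of the vectors of date at least $k$. By (4), all queries satisfy their condition (9), except with probability $8\cdot10^{-4}$. On this event, induction on $k$ shows that the simulated and true runs coincide.

There are at most $T-1$ queries, so the simulated output $\sigma$ is independent of the vectors of date $T$. By (4), the expected $\sigma$-mass of the profiles with $\max\{s(x),s(y)\}=T+1$ is at most $8\cdot10^{-4}$. By Markov's inequality, this mass exceeds $0.1$ with probability at most $8\cdot10^{-3}$.

Adding the three failure probabilities, with probability at least $0.99$ the event $\mathcal E$ holds and the true output satisfies
$$\sigma\big(s(x)\le T\text{ and }s(y)\le T\big)\ge0.9.$$

*A profitable deviation.* One of the events $\{s(x)\le s(y)\le T\}$ and $\{s(y)\le s(x)\le T\}$ has mass at least $0.45$. By symmetry, assume it is the first. Let $X$ be the set of recommendations $x$ to player 1 given which this event has conditional probability at least $1/4$. Then $X$ has mass at least $0.45-0.25=0.2$.

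Given a recommendation $x\in X$, the expected cost of player 1, as a function of the action it takes, is $\sum_t\nu(t)f^t$ with $\nu=\mathbb E_\sigma[p(y)\mid x]$. This distribution satisfies $\nu(\{t\ge s(x)\})\ge1/4$. Lemma 6 gives a feasible point $\phi(x)$ at distance $\delta$ that lowers the conditional cost by at least $\theta$. Let $\phi$ fix all points outside $X$. If $\theta\ge0$, this deviation gains at least $\theta/5$. If $\theta<0$, the identity map does. ∎

**Remark.** As in [3], our model asks for smoothness only in a player's own action. When $\mathcal K$ is the ball of radius $6\sqrt{B/\beta}$ and $\mathcal E$ holds, the hard games are also jointly $O(\beta L^3)$-smooth.

To see this, suppose $k$ vectors of one level have $|\rho_v(y)|\ge\gamma$. Summing them with suitable signs gives $k\gamma\le(k+k^2\gamma^2/2)^{1/2}$, so $k\le2/\gamma^2$. Thus only $O(L)$ factors $\chi(\rho_v)$ vary near any $y$, and each has bounded first and second derivatives. The cost is multi-affine in these factors and is a mixture of the $f^t$ for all their values in $[0,1]$. On the ball, $|f^t|=O(L)$ and $\|\nabla f^t\|=O(\sqrt L)$, so the chain rule gives the bound. Hence $\mathrm{poly}(d,1/\delta)$ queries do not suffice under joint smoothness either.
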